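# Likelihood Ratios Suffice: A Short Proof of the Regret Bound for Learning Quantal Stackelberg Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang and Yang (2023) gave a regret bound for learning a quantal Stackelberg equilibrium, with general function approximation and a farsighted follower whose rewards are hidden. We give a short proof for the same algorithm and the same complexity measures, with smaller coefficients. It rests on one identity: the follower's Bellman error and the log-likelihood ratio of his actions have proportional advantage functions. The original argument uses a linear reward constraint in a stronger form than it states, and we show that the stated form is insufficient. We prove the original inequality under the form actually used, together with a version that needs no constraint. The same lemmas yield the offline and model-free guarantees.

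## 1 Introduction

In a leader-follower Markov game, the leader commits to a policy and the follower answers with his entropy-regularized best response. The leader sees his actions but never his rewards. Chen, Wang and Yang (2023), henceforth CWY, developed algorithms for learning her optimal commitment. Their most general online result, which we take as the main theorem, is "Regret for OMLE" in their Section 7. It bounds the regret of optimistic maximum likelihood estimation by two $\sqrt T$ terms with polynomial coefficients and a $\log T$ term with an exponential coefficient.

Their proof spends its effort in three places.

**(a)** The response is nonlinear in the model. CWY expand the softmax and control the remainder through recursions for value differences and a $\chi^2$ bound, with a separate Hessian comparison for myopic followers.

**(b)** The likelihood controls action probabilities, while the expansion involves rewards. CWY connect the two by separate first-order and second-order analyses, the latter of which identifies the reward.

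**(c)** The eluder dimension concerns sampled points, while regret concerns expectations. CWY pass between them several times by uniform martingale concentration.

We write the response error in terms of the log-likelihood ratio. Averaging this identity under the estimated response settles (a), and taking its norm settles (b). For (c), we apply the pigeonhole argument to fresh independent points, for which Markov's inequality is enough.

**Our Contributions.**

- **(i)** We prove the regret bound from five short lemmas (Theorem 5.2). The whole proof is in Appendices A and B and uses no result of CWY. It also gives a bound without any reward constraint, a relaxation that CWY left open.
- **(ii)** We deduce their other three guarantees for general function classes (Theorems 6.1 and 6.2). We do not treat their two bonus-based algorithms for linear games.
- **(iii)** We make two necessary corrections to the printed statements (Proposition 5.3). The reward constraint must hold for the rewards induced by the leader's policies. The last term of the model-free regret bound must keep a dimension factor that appears in its original proof.

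## 2 Related Works

**Learning Quantal Stackelberg Equilibria.** The model, algorithms and complexity measures are due to CWY. We also keep their decomposition into a leader's error and two response errors, their lower bound on Hellinger distance, and their way of changing the policy inside a value function. Confining exponential constants to a second-order term goes back to logistic bandits (Faury et al., 2020). Zhang (2026) obtains the minimax leading rate for a myopic follower in linear games, with a different algorithm. We know of no other proof of the farsighted theorem.

**Inverse Reinforcement Learning.** A soft-optimal policy determines the reward up to potential shaping (Ng et al., 1999; Cao et al., 2021). Lemma 4.1 applies this known fact to the difference of two models. Schlaginhaufen and Kamgarpour (2026) characterize unidentifiable reward changes by their vanishing advantage, and compare divergences with a Hessian norm locally for linear rewards. The discounted relative entropy in our proof of Lemma 4.2 is the usual soft suboptimality gap (Mei et al., 2020).

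**General Function Approximation.** Our likelihood bound follows the standard exponential-moment argument (Foster et al., 2021; Chen, Mei and Bai, 2022; Liu et al., 2022). Lemma 5.1 combines the pigeonhole argument of Russo and Van Roy (2013) and Jin et al. (2021) with the classical device of a ghost sample. The least-squares step follows Jin et al. (2021) and Xie et al. (2021). Our counterexample uses the search obstruction known from logistic bandits (Dong et al., 2019).

## 3 Preliminaries

**Notations.** The symbol $\lesssim$ hides only universal constants. Put $\operatorname{osc}f=\sup f-\inf f$, so that $|(P-P')f|\le\operatorname{osc}f\cdot D_{\rm TV}(P,P')$. Let $\mathrm{eff}_H(y)=1+y+\dots+y^{H-1}$. We take $T\ge2$, and assume measurability and attainment of the extrema used by the algorithms.

### 3.1 The Leader-Follower Game

The game has states $\mathcal S$, leader actions $\mathcal A$, follower actions $\mathcal B$, horizon $H$ and a known initial distribution. The set $\mathcal B$ is finite; for $\mathcal B=[0,1]$, read sums as integrals and put $|\mathcal B|=1$. A model $M$ specifies leader rewards $u_h^M(s,a,b)\in[0,1]$, follower rewards $r_h^M(s,a,b)\in[0,1]$ and transitions $P_h^M(\cdot\mid s,a,b)$. The class $\mathcal M$ contains the true model $M^*$, whose superscript we omit.

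A leader's policy $\pi\in\Pi$ consists of distributions $\pi_h(\cdot\mid s,b)$ on $\mathcal A$. For known $\eta>0$ and $\gamma\in[0,1]$, the follower's response is defined by $V_{H+1}^{\pi,M}=0$ and

$$
\begin{gathered}
Q_h^{\pi,M}(s,b)=\mathbb E_{a\sim\pi_h(\cdot\mid s,b)}\big(r_h^M+\gamma P_h^MV_{h+1}^{\pi,M}\big)(s,a,b),\\
V_h^{\pi,M}(s)=\eta^{-1}\log\sum_b e^{\eta Q_h^{\pi,M}(s,b)},\qquad
\nu_h^{\pi,M}(b\mid s)=e^{\eta(Q_h^{\pi,M}(s,b)-V_h^{\pi,M}(s))}.
\end{gathered}
$$

The leader's values are $U_h^{\pi,M}=u_h^M+P_h^MW_{h+1}^{\pi,M}$ and $W_h^{\pi,M}=\langle U_h^{\pi,M},\pi_h\otimes\nu_h^{\pi,M}\rangle$, with $W_{H+1}^{\pi,M}=0$. Her return is $J(\pi,M)=\mathbb E\,W_1^{\pi,M}(s_1)$.

We use the constants

$$
H_\gamma=\mathrm{eff}_H(\gamma),\qquad C=\eta^{-1}+H_\gamma,\qquad Z=e^{2\eta H_\gamma},\qquad \Gamma=Z\,\mathrm{eff}_H(\gamma Z).
$$

For every policy and model, backward induction gives

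$$
\operatorname{osc}V_h\le\operatorname{osc}Q_h\le1+\gamma\operatorname{osc}V_{h+1}\le H_\gamma,
\quad\text{hence}\quad Z^{-1/2}\le|\mathcal B|\,\nu_h\le Z^{1/2}. \tag{3.1}
$$

### 3.2 Performance Metrics and Error Functions

In episode $t$, the leader announces $\pi^t$, which may depend on the past. She then observes the states, both players' actions and her own rewards. With $\pi^*$ maximizing $J$ over $\Pi$, put

$$
\mathrm{SubOpt}(\pi)=J(\pi^*)-J(\pi),\qquad \mathrm{Reg}(T)=\sum_{t\le T}\mathrm{SubOpt}(\pi^t).
$$

Write $\mathbb E^\pi$ for expectation in the true model when $\pi$ is deployed. Subscripts denote conditioning. Given functions $f^i$ of the trajectory, one for each episode, define

$$
\|f\|_t^2=\sum_{i<t}\mathbb E^{\pi^i}\big[(f^i)^2\big].
$$

A function that depends on the deployed policy is evaluated at $\pi^i$ in the $i$-th term.

The *advantage* of a sequence of functions $f_k(s_k,a_k,b_k)$ is

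$$
\mathsf A_hf=\big(\mathbb E^\pi_{s_h,b_h}-\mathbb E^\pi_{s_h}\big)\Big[\sum_{k=h}^H\gamma^{k-h}f_k\Big].
$$

The operator in parentheses is an orthogonal projection in $L^2$. Hence, both for $\|\cdot\|_t$ and for the $L^2$ norm under a single policy,

$$
\|\mathsf A_hf\|\le H_\gamma\max_k\|f_k\|. \tag{3.2}
$$

For a model $M$ and a policy $\pi'$, the Bellman errors of the two players are

$$
\psi_h^{M,\pi'}=u_h^M-u_h+(P_h^M-P_h)W_{h+1}^{\pi',M},\qquad
\xi_h^{M,\pi'}=r_h^M-r_h+\gamma(P_h^M-P_h)V_{h+1}^{\pi',M}.
$$

Under a deployed policy $\pi$, possibly different from $\pi'$, we also put

$$
\bar\xi_h^{M,\pi'}=\mathbb E^\pi_{s_h,b_h}\xi_h^{M,\pi'},\qquad
\Delta_h^{M,\pi'}=\mathsf A_h\xi^{M,\pi'}=\mathsf A_h\bar\xi^{M,\pi'}.
$$

These two are functions of $(\pi,s_h,b_h)$. We have $|\psi_h|\le H$ and, by (3.1), $|\bar\xi_h|\le H_\gamma$ and $|\Delta_h|\le2H_\gamma^2$.

Some of our bounds use the following condition.

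**Condition (I).** There are $x\colon\mathcal B\to\mathbb R$ with $\langle x,\mathbf 1\rangle\ne0$ and $\varsigma\in\mathbb R$ such that

$$
\sum_bx(b)\,\mathbb E_{a\sim\pi_h(\cdot\mid s,b)}r_h^M(s,a,b)=\varsigma\qquad\text{for all }h,\ s,\ \pi\in\Pi,\ M\in\mathcal M.
$$

In that case put $\kappa=\|x\|_\infty/|\langle x,\mathbf 1\rangle|$, $\lambda=\kappa|\mathcal B|Z^{1/2}\ge1$ and $\Lambda=\lambda\,\mathrm{eff}_H(\gamma\lambda)$.

## 4 Error Decomposition via the Likelihood Ratio

The four lemmas of this section are proved in Appendix A.

### 4.1 Performance Difference

For a deployed policy $\pi$ and a model $M$, let

$$
\ell_h=\log\frac{\nu_h^{\pi,M}(b_h\mid s_h)}{\nu_h^\pi(b_h\mid s_h)}.
$$

By (3.1), $|\ell_h|\le2\eta H_\gamma$.

**Lemma 4.1 (Shaping Identity).** When $\pi$ is deployed, $\eta\Delta_h^{M,\pi}=\mathsf A_h\ell$.

The complexity measures are defined through the left side, while maximum likelihood controls the right side. The identity also gives the error decomposition.

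**Lemma 4.2 (Performance Difference).** Fix $\pi$, $M$ and functions $\tilde U_h(s,a,b)\in[-H,H]$. Put $\tilde W_h=\langle\tilde U_h,\pi_h\otimes\nu_h^{\pi,M}\rangle$, $\tilde W_{H+1}=0$, $\psi_h=\tilde U_h-u_h-P_h\tilde W_{h+1}$ and $\Delta_h=\Delta_h^{M,\pi}$. Then

$$
\big|\mathbb E\,\tilde W_1(s_1)-J(\pi)\big|\le\sum_{h=1}^H\Big(|\mathbb E^\pi\psi_h|+H\eta\,\mathbb E^\pi|\Delta_h|+H\Gamma\eta^2\,\mathbb E^\pi\Delta_h^2\Big).
$$

For $\tilde U=U^{\pi,M}$, the left side is $|J(\pi,M)-J(\pi)|$ and $\psi_h=\psi_h^{M,\pi}$.

### 4.2 Controlling the Errors via MLE

The loss and confidence set of CWY are

$$
\begin{gathered}
\mathcal L_h^t(M)=\sum_{i<t}\Big[-\log\nu_h^{\pi^i,M}(b_h^i\mid s_h^i)-\log P_h^M(s_{h+1}^i\mid s_h^i,a_h^i,b_h^i)+(u_h^M-u_h)^2(s_h^i,a_h^i,b_h^i)\Big],\\
\mathcal C^t=\big\{M\in\mathcal M:\ \mathcal L_h^t(M)\le\inf\nolimits_{\mathcal M}\mathcal L_h^t+\beta\ \text{ for all }h\big\}.
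\end{gathered}
$$

Suppose that for each $h$ there is a net of at most $N$ models such that every $M\in\mathcal M$ has a net point $M'$ satisfying, at all arguments and for all $\pi$,

$$
|\log\nu_h^{\pi,M}-\log\nu_h^{\pi,M'}|\le2/T,\qquad|u_h^M-u_h^{M'}|\le2/T,\qquad P_h^M\le e^{2/T}P_h^{M'}. \tag{4.1}
$$

We assume throughout that

$$
\beta\ge8+2\log(HN/\delta). \tag{4.2}
$$

The optimistic covering number $\mathcal N_\rho(\mathcal M,1/T)$ of CWY is a valid $N$, and their choice $\beta\ge9\log(3e^2HTN/\delta)$ satisfies (4.2).

Define the one-step error

$$
e_h^M=\frac{|\ell_h|}{\eta C}+D_{\rm TV}(P_h^M,P_h)+|u_h^M-u_h|,
$$

evaluated at $(s_h,a_h,b_h)$.

**Lemma 4.3 (Confidence Set).** For any adaptive choice of policies, the following holds with probability at least $1-\delta$ for all $t\le T+1$. The set $\mathcal C^t$ contains $M^*$, and $\max_h\|e_h^M\|_t\le9\sqrt\beta$ for every $M\in\mathcal C^t$.

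**Lemma 4.4 (Errors under Past Policies).** If $\max_h\|e_h^M\|_t\le\varepsilon$, then for all $h$ and $\pi'$,

$$
\|\psi_h^{M,\pi'}\|_t\le H\varepsilon,\qquad\|\Delta_h^{M,\pi'}\|_t\le2CH_\gamma\varepsilon.
$$

Under (I), also $\|\bar\xi_h^{M,\pi'}\|_t\le3C\Lambda\varepsilon$.

## 5 Online Learning with Farsighted Follower

**Algorithm (OMLE).** For each $M$, fix a maximizer $\pi^M$ of $J(\cdot,M)$. In episode $t$, choose $M^t\in\mathcal C^t$ maximizing $J(\pi^M,M)$ and announce $\pi^t=\pi^{M^t}$.

**Eluder Dimensions.** The eluder dimension of a class $\mathcal G$ is the largest $n$ for which there are $\epsilon\ge T^{-1/2}$, points $x_1,\dots,x_n$ and $g_1,\dots,g_n\in\mathcal G$ with

$$
\sum_{i<j}g_j(x_i)^2\le\epsilon^2<g_j(x_j)^2\qquad\text{for all }j\le n.
$$

We count dimension zero as one. This is the standard notion, which CWY invoke through Jin et al. (2021); their displayed definition omits the square on the bound for the sum.

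Let $d_L$, $d_1$ and $d_2$ be the maxima over $h$ of the eluder dimensions of the following classes, indexed by $M\in\mathcal M$:

$$
\pi\mapsto\mathbb E^\pi\psi_h^{M,\pi^M},\qquad(\pi,s,b)\mapsto\Delta_h^{M,\pi^M},\qquad(\pi,s,b)\mapsto\bar\xi_h^{M,\pi^M}.
$$

These are $\dim(\mathcal G_L)$, $\dim(\mathcal G_F^1)$ and $\dim(\mathcal G_F^2)$ in CWY, with each signed measure replaced by its index.

**Lemma 5.1 (Pigeonhole for Distributions).** Let $\mathcal G$ have eluder dimension $d$, and let $\sigma\ge1$. Suppose that $g_t\in\mathcal G$ and distributions $\mu_t$ satisfy $|g_t|\le\sigma$ and $\sum_{i<t}\mathbb E_{\mu_i}g_t^2\le\sigma^2$ for all $t\le T$. Then

$$
\sum_{t\le T}\mathbb E_{\mu_t}|g_t|\le7\sigma\sqrt{dT},\qquad\sum_{t\le T}\mathbb E_{\mu_t}g_t^2\le\sigma^2(1+6d\log T).
$$

**Theorem 5.2 (Regret of OMLE).** Under (4.2), with probability at least $1-\delta$,

$$
\mathrm{Reg}(T)\lesssim H^2\sqrt{d_L\beta T}+H^2\eta CH_\gamma\sqrt{d_1\beta T}+H^2\Gamma(\eta CH_\gamma)^2\,d\,\beta\log T \tag{5.1}
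$$

holds with $d=d_1$. Under (I), it also holds with $d=\Lambda^2d_2$.

Both statements are proved in Appendix B.

**Comparison with the Original Bound.** Put $B_A=(1+H_\gamma)(1+\eta^{-1}\log|\mathcal B|)$ and $C_\eta=\eta^{-1}+B_A$. The bound of CWY is

$$
\mathrm{Reg}(T)\lesssim H^2\sqrt{d_L\beta T}+H^2\eta C_\eta H_\gamma\sqrt{d_1\beta T}+H^2C^{(2)}L^{(2)}d_2\beta\log T, \tag{5.2}
$$

where, up to a universal factor,

$$
C^{(2)}L^{(2)}=H^4H_\gamma(\eta C_\eta)^2\kappa^2e^{14\eta B_A}\,\mathrm{eff}_H(\gamma e^{2\eta B_A})^2\,\mathrm{eff}_H(2\gamma e^{2\eta B_A}+\gamma\kappa e^{4\eta B_A})^2.
$$

We have $C\le C_\eta$, $Z\le e^{2\eta B_A}$, $\lambda\le\kappa e^{\eta B_A}$ and $H_\gamma\le H$. Therefore

$$
\Gamma(\eta CH_\gamma)^2\Lambda^2\lesssim H^{-3}e^{-10\eta B_A}\,C^{(2)}L^{(2)}, \tag{5.3}
$$

and (5.1) with $d=\Lambda^2d_2$ implies (5.2) term by term.

**The Reward Constraint.** CWY state their constraint as

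$$
\langle x,r_h^M(s,a,\cdot)\rangle=\varsigma\quad\text{for each fixed }a. \tag{5.4}
$$

The proof of their lemma "Bounding Second-Order Error" applies it to the rewards averaged under $\pi$, which is Condition (I). If the leader's policies do not depend on $b$, then (5.4) implies (I). In general it does not, and no other argument can close this gap.

**Proposition 5.3 (Necessity of the Correction).** There is a sequence of one-step games satisfying (5.4), with $\delta=1/4$ and $\beta$ as required by CWY, in which OMLE has regret at least $T/4$ with probability at least $3/4$, while the right side of (5.2) is $o(T)$.

The construction is in Appendix D. The bound (5.1) with $d=d_1$ remains valid in these games.

## 6 Extension to Offline and Model-Free Learning

Offline, coverage replaces the eluder dimension. The *coverage coefficient* of a family of error functions is the least $c$ such that $\mathbb E^{\pi^*}f^2\le c\,\|f\|_{T+1}^2/T$ for every member $f$. To state the bounds, put

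$$
\Phi(p,q,w)=H^2\sqrt{p\beta/T}+H^2\eta CH_\gamma\sqrt{q\beta/T}+H^2\Gamma(\eta CH_\gamma)^2\,w\beta/T.
$$

The two theorems below are proved in Appendix C.

### 6.1 Offline Learning with Farsighted Follower

The algorithm PMLE returns a policy $\hat\pi$ maximizing $\min_{M\in\mathcal C^{T+1}}J(\pi,M)$. Let $c_L,c_1,c_2$ be the coverage coefficients of the families $\psi_h^{M,\pi^*}$, $\Delta_h^{M,\pi^*}$, $\bar\xi_h^{M,\pi^*}$, indexed by $(M,h)$. In CWY these are $(C_1^{\pi^*})^2$, $(C_2^{\pi^*})^2$ and $C_3^{\pi^*}$.

**Theorem 6.1 (Suboptimality of PMLE).** Under (4.2), with probability at least $1-\delta$, $\mathrm{SubOpt}(\hat\pi)\lesssim\Phi(c_L,c_1,c_1)$. Under (I), the last argument may be replaced by $\Lambda^2c_2$.

By (5.3) and $H_\gamma\le\sqrt{HH_\gamma}$, this implies the offline bound of CWY under (I).

### 6.2 Model-Free Learning with Myopic Follower

Let $\gamma=0$, so that $H_\gamma=1$, $\eta C=1+\eta$ and $\Gamma=e^{2\eta}$. The follower's reward lies in a class $\{r^\theta\}_{\theta\in\Theta}$, with true parameter $\theta^*$. Identify $\theta$ with the model $(u,r^\theta,P)$. The unknown $u$ and $P$ cancel in loss differences, so the leader can compute $\mathcal C^t$.

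Let $\mathcal U$ be a class of functions of $(s,a,b)$ bounded by $H$. For $U\in\mathcal U^H$, put

$$
W_h^{\pi,\theta,U}=\langle U_h,\pi_h\otimes\nu_h^{\pi,\theta}\rangle,\qquad W_h^{*,\theta,U}=\max_\pi W_h^{\pi,\theta,U},
$$

both equal to zero at step $H+1$. Online, as in CWY, a greedy policy in $\Pi$ attains these maxima at all states and steps. For $\diamond\in\Pi\cup\{*\}$, let

$$
\psi_h^{\diamond,\theta,U}=U_h-u_h-P_hW_{h+1}^{\diamond,\theta,U}.
$$

The set $\mathcal C^{t,\diamond}$ consists of the pairs $(\theta,U)$ such that $\theta\in\mathcal C^t$ and each $U_h$ minimizes, over $f\in\mathcal U$ and to within $H^2\beta$, the loss

$$
\sum_{i<t}\big((f-u_h)(s_h^i,a_h^i,b_h^i)-W_{h+1}^{\diamond,\theta,U}(s_{h+1}^i)\big)^2.
$$

The two algorithms of CWY are as follows.

- **MLE-GOLF** (online) maximizes $\mathbb E\,W_1^{*,\theta,U}(s_1)$ over $\mathcal C^{t,*}$ and plays the greedy policy.
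- **MLE-BCP** (offline) returns $\hat\pi$ maximizing $\min_{\mathcal C^{T+1,\pi}}\mathbb E\,W_1^{\pi,\theta,U}(s_1)$. Here the episodes are independent, and $\|\cdot\|_{T+1}$ also averages over the random behavior policies.

We make their assumptions, with $\diamond=*$ online and $\diamond$ ranging over $\Pi$ offline. *Realizability* gives some $U\in\mathcal U^H$ with $\psi^{\diamond,\theta^*,U}=0$. *Completeness* says that $u_h+P_hW_{h+1}^{\diamond,\theta,U}$ always lies in $\mathcal U$.

For each $h$, let the pairs $(U_h,W_{h+1}^{\diamond,\theta,U})$ have a sup-norm net of radius $2H/T$ and size at most $N'$. Their covering numbers of $\Theta$ and of the joint classes $\mathcal Z$ and $\mathcal Y$ are valid choices of $N$ and $N'$. Define $d_L$ and $c_L$ as before, using $\psi_h^{*,\theta,U}$ and $\psi_h^{\pi^*,\theta,U}$ respectively.

**Theorem 6.2 (Model-Free Guarantees).** Let $\delta\le1/2$ and $\beta\ge c\log(HNN'/\delta)$ for a sufficiently large universal $c$. With probability at least $1-2\delta$, the two algorithms satisfy, respectively,

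$$
\mathrm{Reg}(T)\lesssim T\,\Phi(d_L,d_1,d_1\log T),\qquad\mathrm{SubOpt}(\hat\pi)\lesssim\Phi(c_L,c_1,c_1).
$$

The second-order coefficient is $(1+\eta)^2e^{2\eta}$, compared with $(\eta C_\eta)^3e^{4\eta B_A}$ in CWY. Their online statement omits the factor $d_1$ from the last term. Appendix D shows that this term cannot be dimension-free.

## 7 Conclusion

One shaping identity supplies both the error decomposition and the statistical control needed to learn a quantal Stackelberg equilibrium. It treats myopic and farsighted followers together. Reward identification is needed only to express the logarithmic term through $d_2$ instead of $d_1$.

## A Proofs for the Error Decomposition

We write $\mathbb E$ for $\mathbb E^\pi$, where $\pi$ is the deployed policy.

### A.1 Proof of Lemma 4.1

Put $D_h=(V_h^{\pi,M}-V_h^\pi)(s_h)$. By the definition of the response, $Q_h^{\pi,M}-Q_h^\pi=\ell_h/\eta+D_h$. Subtracting the two Bellman equations therefore gives

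$$
\bar\xi_h^{M,\pi}=\ell_h/\eta+D_h-\gamma\,\mathbb E_{s_h,b_h}D_{h+1}. \tag{A.1}
$$

Apply $\mathsf A_h$. The $D$ terms telescope to $D_h$, which depends only on $s_h$ and is annihilated by $\mathbb E_{s_h,b_h}-\mathbb E_{s_h}$. ∎

### A.2 Proof of Lemma 4.2

**Step 1. Telescoping.** Let $z_h=e^{\ell_h}\le Z$. Then $\mathbb E_{s_h}z_h=1$ and $\tilde W_h(s_h)=\mathbb E_{s_h}[z_h\tilde U_h]$, so

$$
\mathbb E\,\tilde W_1-J(\pi)=\sum_h\mathbb E\big[\tilde W_h-u_h-\tilde W_{h+1}\big]=\sum_h\mathbb E\psi_h+\sum_h\mathbb E\big[(z_h-1)\tilde U_h\big].
$$

The last sum is at most $H\sum_h\mathbb E|z_h-1|$ in absolute value.

**Step 2. The First-Order Term.** Put $K_h=-\mathbb E_{s_h}\sum_{k\ge h}\gamma^{k-h}\ell_k$, with $K_{H+1}=0$. It is nonnegative, because $\mathbb E_{s_k}\ell_k\le\mathbb E_{s_k}(z_k-1)=0$. Lemma 4.1 reads

$$
\ell_h=\eta\Delta_h+\gamma\,\mathbb E_{s_h,b_h}K_{h+1}-K_h. \tag{A.2}
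$$

Hence $1-z_h\le-\ell_h\le K_h-\eta\Delta_h$. Since $z_h-1$ and $\Delta_h$ have mean zero,

$$
\mathbb E|z_h-1|=2\,\mathbb E(1-z_h)_+\le\eta\,\mathbb E|\Delta_h|+2\,\mathbb EK_h.
$$

**Step 3. The Second-Order Term.** The function $\varphi(z)=z\log z-z+1$ has $\varphi(1)=\varphi'(1)=0$ and $\varphi''\ge1/Z$ on $(0,Z]$. Thus $\varphi(z)\ge(z-1)^2/(2Z)$ there. Multiply (A.2) by $z_h$, apply $\mathbb E_{s_h}$, use $\mathbb E_{s_h}\Delta_h=0$, and complete the square:

$$
K_h=\mathbb E_{s_h}\big[(z_h-1)\eta\Delta_h-\varphi(z_h)+\gamma z_hK_{h+1}\big]
\le\frac{Z\eta^2}{2}\,\mathbb E_{s_h}\Delta_h^2+\gamma Z\,\mathbb E_{s_h}K_{h+1}.
$$

Iterating and summing over $h$ gives $2\sum_h\mathbb EK_h\le\Gamma\eta^2\sum_h\mathbb E\Delta_h^2$. Together with Steps 1 and 2, this proves the lemma. ∎

### A.3 Proof of Lemma 4.3

We use two classical facts. Le Cam's inequality says that $(\int\sqrt{PP'})^2\le1-D_{\rm TV}^2(P,P')$. Ville's inequality says that a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

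Fix $h$ and $M$. Let $2X$ be the loss of $M$ minus the loss of $M^*$ in one episode. Put

$$
\alpha=e^{\ell_h/2},\qquad w=u_h^M-u_h,\qquad y=e^{-w^2/2}\int\sqrt{P_h^MP_h}\in[0,1].
$$

Then $\mathbb Ee^{-X}=\mathbb E[\alpha y]$ and $\mathbb E\alpha^2=1$. The bounds $\alpha y\le\alpha$ and $\alpha y\le(\alpha^2+y^2)/2$ give

$$
1-\mathbb Ee^{-X}\ge\tfrac12\max\big\{\mathbb E(\alpha-1)^2,\ \mathbb E(1-y^2)\big\}.
$$

Moreover,

$$
|\alpha-1|\ge\frac{|\ell_h|}{2+|\ell_h|}\ge\frac{|\ell_h|}{2\eta C},\qquad1-y^2\ge\max\big\{D_{\rm TV}^2(P_h^M,P_h),\ w^2/2\big\}.
$$

The three summands of $e_h^M$ therefore have second moments at most $8$, $2$ and $4$ times $1-\mathbb Ee^{-X}$. Since $(\sqrt8+\sqrt2+2)^2<40$,

$$
\mathbb Ee^{-X}\le1-\mathbb E(e_h^M)^2/40. \tag{A.3}
$$

It follows that $\exp\big(\|e_h^M\|_t^2/40-\sum_{i<t}X_i\big)$ is a supermartingale. Apply Ville's inequality with a union bound over $h$ and the net. With probability at least $1-\delta$, for all $t$, $h$ and net points $M'$,

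$$
\|e_h^{M'}\|_t^2/20\le\mathcal L_h^t(M')-\mathcal L_h^t(M^*)+2\log(HN/\delta).
$$

For any $M$ with net point $M'$, (4.1) gives $\mathcal L_h^t(M')\le\mathcal L_h^t(M)+8$. It also gives $D_{\rm TV}(P_h^M,P_h^{M'})\le2/T$, and so $|e_h^M-e_h^{M'}|\le6/T$. By (4.2),

$$
0\le\|e_h^{M'}\|_t^2/20\le\mathcal L_h^t(M)-\mathcal L_h^t(M^*)+\beta.
$$

As $M$ is arbitrary, $M^*\in\mathcal C^t$. If $M\in\mathcal C^t$, the right side is at most $2\beta$, and $\|e_h^M\|_t\le\sqrt{40\beta}+6\le9\sqrt\beta$. ∎

### A.4 Proof of Lemma 4.4

The first bound follows from $|\psi_h^{M,\pi'}|\le He_h^M$. For the second, Lemma 4.1 gives $\Delta_h^{M,\pi'}=\mathsf A_hf$, where

$$
f_k=\ell_k/\eta+\gamma(P_k^M-P_k)\big(V_{k+1}^{\pi',M}-V_{k+1}^{\pi,M}\big).
$$

By (3.1), $|f_k|\le2Ce_k^M$. Now apply (3.2).

For the third, put $v_h=\mathbb E_{s_h,b_h}[r_h^M-r_h]-D_h$. By (A.1),

$$
v_h=\mathbb E_{s_h,b_h}\big[\ell_h/\eta-\gamma(P_h^M-P_h)V_{h+1}^{\pi,M}-\gamma D_{h+1}\big],
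\quad\text{so}\quad\|v_h\|_t\le C\varepsilon+\gamma\|D_{h+1}\|_t.
$$

Condition (I) says that $\langle x,v_h(s_h,\cdot)\rangle=-D_h\langle x,\mathbf 1\rangle$. With (3.1), this yields

$$
|D_h|\le\kappa\sum_b|v_h(s_h,b)|\le\lambda\,\mathbb E_{s_h}|v_h|.
$$

Thus $\|D_h\|_t\le\lambda\|v_h\|_t$, and backward induction gives $\|v_h\|_t\le C\varepsilon\,\mathrm{eff}_H(\gamma\lambda)$. Finally,

$$
\|\bar\xi_h^{M,\pi'}\|_t\le\|v_h\|_t+\|D_h\|_t+H_\gamma\varepsilon\le3C\Lambda\varepsilon.\qquad∎
$$

## B Proofs for the Online Farsighted Case

### B.1 Proof of Lemma 5.1

Let $F(\epsilon)=\sum_t\mu_t(|g_t|>\epsilon)$, and fix $\epsilon\in[T^{-1/2},\sigma]$. Draw independent points $x_t\sim\mu_t$. Call $t$ *marked* if

$$
\sum_{i<t}g_t(x_i)^2\le2\sigma^2\qquad\text{and}\qquad|g_t(x_t)|>\epsilon.
$$

These two events are independent, and the first has probability at least $1/2$ by Markov's inequality. So the expected number of marked indices is at least $F(\epsilon)/2$.

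Take $\lfloor2\sigma^2/\epsilon^2\rfloor+1\le3\sigma^2/\epsilon^2$ empty lists. For each marked $t$ in turn, append $x_t$ to a list on which the sum of $g_t^2$ is at most $\epsilon^2$. Such a list exists by the first marking condition. By the definition of eluder dimension, no list grows longer than $d$. Hence

$$
F(\epsilon)\le6d\sigma^2/\epsilon^2.
$$

Also $F\le T$ everywhere, and $F=0$ beyond $\sigma$. The two sums in the lemma equal $\int_0^\infty F\,d\epsilon$ and $\int_0^\sigma2\epsilon F\,d\epsilon$. Splitting them at $\sigma\sqrt{d/T}$ and $\sigma/\sqrt T$, respectively, gives the stated bounds. ∎

### B.2 Proof of Theorem 5.2

Fix a run of the algorithm on which the event of Lemma 4.3 holds. Everything below is deterministic. Write $\psi_h^t,\Delta_h^t,\bar\xi_h^t$ for the errors of $(M^t,\pi^t)$.

**Step 1. Optimism.** Since $M^*\in\mathcal C^t$, we have $J(\pi^*)\le J(\pi^t,M^t)$. Lemma 4.2 gives

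$$
\mathrm{Reg}(T)\le\sum_h\sum_t\Big(|\mathbb E^{\pi^t}\psi_h^t|+H\eta\,\mathbb E^{\pi^t}|\Delta_h^t|+H\Gamma\eta^2\,\mathbb E^{\pi^t}(\Delta_h^t)^2\Big). \tag{B.1}
$$

**Step 2. Summing over Episodes.** Lemma 4.4 with $\varepsilon=9\sqrt\beta$ supplies the hypothesis for each use of Lemma 5.1.

First take $g_t(\pi)=\mathbb E^\pi\psi_h^t$, the point mass $\mu_t$ at $\pi^t$, and $\sigma=9H\sqrt\beta$. This gives

$$
\sum_t|\mathbb E^{\pi^t}\psi_h^t|\lesssim H\sqrt{d_L\beta T}.
$$

Next take $g_t=\Delta_h^t$, the law $\mu_t$ of $(\pi^t,s_h,b_h)$ under $\mathbb E^{\pi^t}$, and $\sigma=18CH_\gamma\sqrt\beta$. This gives

$$
\sum_t\mathbb E^{\pi^t}|\Delta_h^t|\lesssim CH_\gamma\sqrt{d_1\beta T},\qquad\sum_t\mathbb E^{\pi^t}(\Delta_h^t)^2\lesssim(CH_\gamma)^2d_1\beta\log T.
$$

Substitution in (B.1) proves (5.1) with $d=d_1$.

**Step 3. Using Condition (I).** Apply (3.2), and then Lemma 5.1 with $g_t=\bar\xi_k^t$, the law of $(\pi^t,s_k,b_k)$, and $\sigma=27C\Lambda\sqrt\beta$:

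$$
\sum_t\mathbb E^{\pi^t}(\Delta_h^t)^2\le H_\gamma^2\max_k\sum_t\mathbb E^{\pi^t}(\bar\xi_k^t)^2\lesssim(CH_\gamma)^2\Lambda^2d_2\beta\log T.
$$

This proves (5.1) with $d=\Lambda^2d_2$. ∎

## C Proofs for the Extensions

### C.1 Proof of Theorem 6.1

Work on the event of Lemma 4.3, and let $M$ minimize $J(\pi^*,\cdot)$ over $\mathcal C^{T+1}$. Then

$$
J(\hat\pi)\ge\min_{\mathcal C^{T+1}}J(\hat\pi,\cdot)\ge J(\pi^*,M).
$$

So $\mathrm{SubOpt}(\hat\pi)$ is bounded by the right side of Lemma 4.2 at $(\pi^*,M)$. Coverage and Lemma 4.4 give

$$
\mathbb E^{\pi^*}\psi_h^2\lesssim c_LH^2\beta/T,\qquad\mathbb E^{\pi^*}\Delta_h^2\lesssim c_1(CH_\gamma)^2\beta/T.
$$

Under (I), (3.2) and the bound on $\bar\xi$ give the second estimate with $\Lambda^2c_2$ in place of $c_1$. Bounding first moments by square roots of second moments finishes the proof. ∎

### C.2 Proof of Theorem 6.2

**Step 1. Least Squares.** Fix a pair $(U_h,W_{h+1})$ with Bellman error $\psi_h$. In one episode, the squared loss of $U_h$ minus that of $u_h+P_hW_{h+1}$ is

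$$
X=\psi_h^2-2\psi_h\zeta,\qquad\zeta=W_{h+1}(s_{h+1})-P_hW_{h+1}.
$$

Given $(s_h,a_h,b_h)$, the variable $\zeta$ is centered and lies in an interval of length $2H$. Hoeffding's lemma bounds the conditional mean of $e^{q\zeta}$ by $e^{q^2H^2/2}$. Since $|\psi_h|\le3H$,

$$
\mathbb Ee^{-X/(4H^2)}\le\mathbb Ee^{-\psi_h^2/(8H^2)}\le1-\mathbb E\psi_h^2/(16H^2). \tag{C.1}
$$

Both (A.3) and (C.1) may be averaged over a random behavior policy, so they also apply with the norm used for MLE-BCP.

Apply Ville's inequality on the net, as in Appendix A.3. Moving to a net point changes $X$ and $\psi_h^2$ by $O(H^2/T)$. Thus, with probability at least $1-\delta$, for all pairs, all $h$ and all $t\le T+1$,

$$
0\le\|\psi_h\|_t^2/4\le\sum_{i<t}X_i+H^2\beta.
$$

Intersect this event with that of Lemma 4.3. No member of $\mathcal U$ improves on the loss of $u_h+P_hW_{h+1}$ by more than $H^2\beta$, so the realizable pair $(\theta^*,U)$ lies in $\mathcal C^{t,\diamond}$. For any member of $\mathcal C^{t,\diamond}$, completeness gives $\sum_{i<t}X_i\le H^2\beta$, and hence $\|\psi_h\|_t^2\le8H^2\beta$.

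**Step 2. Optimism and Pessimism.** For a myopic follower, $\nu_h^\pi(\cdot\mid s)$ depends only on the leader's choice at $(h,s)$. Backward induction shows that the realizable pair for $\diamond=*$ has value at least $J(\pi^*)$. For the greedy policy, $W^{*,\theta,U}=W^{\pi^t,\theta,U}$. Lemma 4.2 therefore gives (B.1), and Step 2 of Appendix B.2 proves the regret bound.

Offline, the realizable pair for $\diamond=\pi$ has value $J(\pi)$. The argument of Appendix C.1 then applies to the pair minimizing the value over $\mathcal C^{T+1,\pi^*}$. ∎

## D Proof of Proposition 5.3

**Step 1. The Games.** For an integer $n\ge2$, put $\eta=4\log n$, $m=n^{113}$ and $T=mn$. Take $H=1$, one state, $\mathcal B=\{0,1\}$ and $\mathcal A=\{\bot,0,1,\dots,T\}$. In every model the leader's reward is $b$. Let $\Pi=\{\pi_0,\dots,\pi_T\}$, where $\pi_k$ plays $\bot$ after $b=0$ and $k$ after $b=1$.

Partition $\{1,\dots,T\}$ into $m$ blocks of size $n$. The models are $M^*,M_1,\dots,M_T$, with the following rewards for the follower.

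| | $r(\bot,0)$ and $r(0,1)$ | $r(j,1)$ | $r(k,1)$, $k\ne j$ in the block of $j$ | $r(k,1)$, other $k\ge1$ |
|---|---|---|---|---|
| $M^*$ | $1/2$ | $0$ | $0$ | $0$ |
| $M_j$ | $3/4$ | $1$ | $1/2$ | $1/4$ |

No policy uses the remaining entries. Fill them in so that $r(a,0)+r(a,1)=1$. Then (5.4) holds with $\kappa=1/2$. Take $\beta=9\log(12e^2T(T+1))=O(\log n)$.

In the true model, $\pi_0$ has value $1/2$, and every other policy has value $p=1/(1+n^2)\le1/4$. In $M_j$, the unique best policy is $\pi_j$, with value $n/(n+1)$. The other policies of its block have value $1/(n+1)$, and all remaining policies have their true values.

**Step 2. Linear Regret.** Apply Lemma 4.3 with $\beta-1$ in place of $\beta$. With probability at least $3/4$, the loss of $M^*$ is always within $\beta-1$ of the minimum.

Before any episode $t\le T$, some block has been played fewer than $n$ times, so it contains an unplayed index $j$. Episodes outside this block have equal likelihood under $M_j$ and $M^*$. Each episode inside it adds at most $\log(1+1/n)\le1/n$ to the loss difference. Hence $M_j\in\mathcal C^t$.

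OMLE therefore selects a false model in every episode, and each episode costs at least $1/4$.

**Step 3. The Claimed Bound.** Since $\psi=0$, we have $d_L=1$. For every false model, $\bar\xi$ takes values in $[1/4,1]$, so $d_2\le16$.

For $M_j$, the value of $\Delta$ at $(\pi_k,b)$ is $3(b-p)/4$ if $k=j$. It is $(b-p)/4$ elsewhere in the block of $j$, and zero outside that block. An eluder sequence thus contains at most nine points with a given block and a given $b$, so $d_1\le18m$.

Finally, $e^{\eta B_A}=4n^8$. The right side of (5.2) is

$$
O\big(\sqrt{mT}\,\log^{3/2}n+n^{112}\log^4n\big)=o(T).\qquad∎
$$

With $\gamma=0$, $\mathcal U=\{u\}$ and the greedy step taken over $\Pi$, MLE-GOLF coincides with OMLE on these games. Its printed bound, without $d_1$ in the last term, is also $o(T)$.
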